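# Age of Information in Random Access Networks: A Short Proof of the Mean-Field Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Arafa, Quek and Poor expressed the network average age of information (AoI) of a Poisson bipolar ALOHA network with unit-size replacement buffers through a fixed-point equation. We give a short, self-contained proof of their theorem over its whole parameter range. We work under the two mean-field approximations that their derivation uses: interferers switch on independently across nodes and slots, and their success probabilities are independent marks. One backward reading of a link's history yields both its age and its activity, with no Markov chain, renewal argument or auxiliary queue. Separately, we show that the second approximation cannot be dropped in general, and that the fixed-point equation always has a solution but can have more than one.

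## I. Introduction

The age of information (AoI) measures how old a receiver's knowledge of its source is [1]. In a random access network this quantity depends on both geometry and traffic. A link that fails often keeps its buffer occupied, transmits more, and so makes its neighbors fail. Bounds on the AoI in Poisson networks were obtained in [2]. For unit-size buffers with replacement, Yang, Arafa, Quek and Poor [3] derived a mean-field formula for the network average AoI, which reappears with the same chain of lemmas in [4].

Their derivation needs two facts about a single link: its average age, and how often it transmits. For the age, they pass to a preemptive queue and evaluate the G/G/1 formula of [5], which rests on a positive recurrent Markov chain and on renewal theory. Other routes exist. Transforms give the whole age distribution [6]. The shortest route known to us is that of Sathyavageeswaran et al. [7]. It combines the fake updates of Yates and Kaul [8] with the sampling method of Yates [9], writes the age as a sum of two backward recurrence times, and evaluates these by renewal-reward. Fake updates keep the server permanently occupied, however, so this route does not give the activity. That quantity is found separately, by solving a Markov chain [3], [10].

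In this paper, we obtain both facts from one observation. Mark each slot in which a transmission would succeed, and read the history of the link backward. *The buffer is occupied if an arrival is met before a mark. The receiver holds the first arrival met after a mark.* Both formulas can be read off from these two sentences, so the whole queueing part of the proof becomes one elementary lemma.

Marking unused slots and looking backward for the age are ideas from [7]–[9]. Our simplification is to apply them to the original buffer, where they give the activity as well, and to dispense with the renewal and Markov computations. The spatial step is the standard one of Haenggi [11], also used in [3], [10]. We carry it out directly at imaginary exponents, where a single integrable bound justifies every limit.

The proof of [3, Theorems 1 and 2], under the two approximations stated in Section III-A, occupies Section III and Appendices A–C. Section IV is not needed for it. That section explains why the second approximation must be stated and why uniqueness of the fixed point cannot be asserted in general.

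## II. System Model

### A. Spatial Configuration and Physical Layer

The model is that of [3]. Transmitters $X_i$ form a Poisson point process (PPP) of density $\lambda$ in the plane. The receiver $y_i$ lies at distance $r$ from $X_i$, in an independent uniform direction. Positions do not change over time.

The transmit power is $P_{\rm tx}$, the noise power is $\sigma^2$, and the path loss exponent is $\alpha>2$. Fading gains are unit-mean exponential variables, independent across node pairs and slots. Decoding succeeds when the signal-to-interference-plus-noise ratio (SINR) exceeds $\theta>0$. We write

$$
\delta=\frac2\alpha,\qquad \nu=\frac{\theta r^\alpha\sigma^2}{P_{\rm tx}},\qquad \kappa=\lambda\pi r^2\theta^\delta .
$$

### B. Temporal Configuration and Protocol

At the start of each slot, each transmitter independently generates a packet with probability $\xi\in(0,1]$. The packet overwrites the content of a unit-size buffer. The transmitter then tosses an independent ALOHA coin with success probability $p\in(0,1]$. It is *active* if the coin succeeds and its buffer is occupied. A decoded packet is delivered, and leaves the buffer, at the end of the slot. An undecoded packet stays.

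### C. Age of Information

**Definition 1.** The age $\Delta_i(t)$ is $t$ minus the generation slot of the newest packet delivered on link $i$ before slot $t$. The average AoI of link $i$ and the network average AoI are

$$
\bar\Delta_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_i(t),\qquad \bar\Delta=\mathbb E^0[\bar\Delta_0]. \tag{1}
$$

As in [3, Eq. (2)], $\mathbb E^0$ is the Palm expectation, which represents the average over links. Link $0$ is the typical link, with its receiver at the origin. By Slivnyak's theorem [12], the other transmitters still form a PPP of density $\lambda$.

## III. Analysis

We first treat a single link, then find the distribution of its success probability, and finally average. The proofs of the lemmas and of Theorem 1 are in the Appendix.

### A. Preliminaries

*1) SINR at the typical receiver.* Let $\zeta_{i,t}=1$ if node $i$ is active in slot $t$, and $\zeta_{i,t}=0$ otherwise. With $H_{i,t}$ the fading gain from node $i$ to the origin,

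$$
\mathrm{SINR}_{0,t}=\frac{P_{\rm tx}H_{0,t}\,r^{-\alpha}}{\sum_{i\ne0}P_{\rm tx}H_{i,t}\,\zeta_{i,t}\|X_i\|^{-\alpha}+\sigma^2}. \tag{2}
$$

This is defined whether or not link $0$ transmits.

*2) Mean-field approximations.* Let $\Phi$ be the static environment, consisting of the positions and the long-run statistics of the interferers. Let $a_i$ be the long-run fraction of slots in which node $i$ is active.

**Assumption 1.** *Given $\Phi$, each link sees the indicators $\zeta_{i,t}$ of the other nodes as Bernoulli$(a_i)$ variables. They are independent across nodes and slots, and independent of the fading and of the link's own arrivals and coins.*

The conditional success probability $\mu_i=\mathbb P(\mathrm{SINR}_{i,t}>\theta\mid\Phi)$ then does not depend on $t$. Let $F$ be the distribution function of $\mu_0$.

**Assumption 2.** *Seen from the typical link, the $\mu_i$, $i\neq0$, are independent and identically distributed (i.i.d.) with distribution $F$, and independent of the positions.*

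Assumption 1 spells out [3, Assumption 1]. Assumption 2 is not displayed in [3], but it is used in step (a) of Eq. (20) there, where the Poisson generating functional is applied with the $\mu_i$ as marks. The corresponding assumption is explicit in [10]. Like those of [3], our theorems concern the model in which both approximations are made.

*3) Conditional age and activity.*

**Lemma 1.** *Under Assumption 1, consider a link with conditional success probability $\mu>0$. Almost surely, its average AoI and its fraction of active slots are, respectively,*

$$
\frac1\xi+\frac1{p\mu}-1\qquad\text{and}\qquad a(\mu):=\frac{p\,\xi}{\xi+(1-\xi)\,p\mu}. \tag{3}
$$

*Proof:* See Appendix A. ∎

### B. Transmission Success Probability

Put $V_i=\|X_i\|^2/(r^2\theta^\delta)$ for $i\ne0$. The event $V_i\le v$ places $X_i$ in a disk of area $\pi r^2\theta^\delta v$. Hence the $V_i$ form a PPP of rate $\kappa$ on $(0,\infty)$.

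**Lemma 2.** *Under Assumption 1, almost surely,*

$$
\mu_0=e^{-\nu}\prod_{i\ne0}\Big(1-\frac{a_i}{1+V_i^{\alpha/2}}\Big)>0. \tag{4}
$$

*Proof:* See Appendix B. ∎

**Theorem 1** ([3, Theorem 1]). *Under Assumptions 1 and 2, for every $u>0$,*

$$
F(u)=\frac12-\int_0^\infty \mathrm{Im}\bigg\{u^{-j\omega}\exp\bigg(-j\omega\nu-\kappa\sum_{k=1}^\infty\binom{j\omega}{k}\int_0^\infty\frac{(-1)^{k+1}\,dv}{(1+v^{\alpha/2})^k}\int_0^1 a(t)^kF(dt)\bigg)\bigg\}\frac{d\omega}{\pi\omega}, \tag{5}
$$

*where $j=\sqrt{-1}$. Conversely, if a distribution on $[0,1]$ solves (5) and the interferers' marks are drawn from it, then $\mu_0$ has that distribution.*

*Proof:* See Appendix C. ∎

### C. Network Average AoI

**Theorem 2** ([3, Theorem 2]). *Under Assumptions 1 and 2,*

$$
\bar\Delta=\frac1\xi+\int_0^1\frac{F(dt)}{p\,t}-1, \tag{6}
$$

*where $F$, the distribution of $\mu_0$, solves (5). Both sides may be infinite.*

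*Proof:* Lemma 2 gives $\mu_0>0$, so Lemma 1 gives $\bar\Delta_0=1/\xi+1/(p\mu_0)-1$ almost surely. Take expectations and apply Theorem 1. ∎

**Remark 1.** When $\xi=1$, every buffer is always occupied and $a\equiv p$. In this case (5) and (6) hold for the original network without approximation.

## IV. Discussion and Numerical Examples

Two features of the statements above call for justification. The first is the explicit appearance of Assumption 2. Without it, Lemmas 1 and 2 say that the success probabilities satisfy

$$
\mu_i=e^{-\nu}\prod_{l\ne i}\big(1-a(\mu_l)\,g_{li}\big),\qquad g_{li}=\frac1{1+\|X_l-y_i\|^\alpha/(\theta r^\alpha)} . \tag{7}
$$

In this system the typical link makes its own interferers busier, an effect that (5) omits.

**Proposition 1.** *Fix $p<1$, $\xi<1$ and all other parameters except $\lambda$. Keep Assumption 1, but let the $\mu_i$ be measurable functions of the positions that satisfy (7). For all sufficiently small $\lambda>0$, the network average AoI strictly exceeds the right side of (6) for every solution $F$ of (5).*

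*Proof:* See Appendix D. ∎

Thus no proof of Theorem 2 can rest on Assumption 1 alone.

The second feature is that we say $F$ *solves* (5). A remark in [3], given without proof, describes the right side of (5) as a contraction, which would make the solution unique. For a related scalar equation, Sun et al. [13] found three roots. Non-uniqueness also occurs for (5). Put $C=\kappa\pi\delta/\sin(\pi\delta)$.

**Proposition 2.** *Equation (5) has the following properties.*

1. *It always has a solution.*
2. *The solution is unique if $Cp^2(1-\xi)<\xi$.*
3. *If $\alpha=4$, $p=3/4$, $\xi=1/200$, $C=20$ and $\nu\le1/2$, it has one solution for which (6) is below $205$ and another for which (6) exceeds $29{,}000$.*

*Proof:* See Appendix E. ∎

The contraction property therefore fails in general, although Theorem 2 holds for each self-consistent $F$. The simulations in [3] use $\alpha=3.8$, $\theta=1$, $r=0.5$ and $\lambda\le0.05$, so that $C<0.0652$. For those parameters the solution is unique for every $p$ whenever $\xi\ge0.062$.

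## V. Conclusion

Under the two mean-field approximations of [3], the network average AoI formula follows from one backward scan of a link's history and one application of the Poisson generating functional. The scan replaces the separate queueing analyses of age and activity. The independent-marks approximation cannot be removed in general, and the fixed point need not be unique. We make no claim about how closely the formula approximates the fully interacting network when $\xi<1$.

## Appendix

We use three classical facts.

- **Ergodic theorem** [14]. If $(W_t)_{t\in\mathbb Z}$ is i.i.d. and $f(W_t,W_{t-1},\dots)$ is integrable, then its time average converges almost surely to its mean.
- **Campbell's formula and the generating functional** [15]. For a PPP with intensity measure $\Lambda$, we have $\mathbb E\sum h=\int h\,d\Lambda$ and $\mathbb E\prod(1+h)=\exp\int h\,d\Lambda$, the sum and product running over its points. Here $h$ is either nonnegative, or complex and $\Lambda$-integrable. A PPP with i.i.d. marks is a PPP on the product space.
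- **Gil-Pelaez inversion** [16]. If $Y$ has no atoms, then $\mathbb P(Y\le y)=\frac12-\int_0^\infty\mathrm{Im}\{e^{-j\omega y}\,\mathbb Ee^{j\omega Y}\}\frac{d\omega}{\pi\omega}$, as an improper integral.

### A. Proof of Lemma 1

Condition on $\Phi$. Let $A_t$ indicate an arrival in slot $t$. Call the slot *clear*, and put $S_t=1$, if the link's coin succeeds and its SINR exceeds $\theta$, whether or not there is a packet to send. By Assumption 1, the $A_t$ and $S_t$ are independent Bernoulli variables with means $\xi$ and $q=p\mu$. Extend the i.i.d. slots to all $t\in\mathbb Z$.

At the end of a clear slot, the buffer is empty and the receiver has the newest packet generated so far. Nothing is delivered in any other slot. Now read the history backward from slot $t$:

$$
A_t,\ S_{t-1},\ A_{t-1},\ S_{t-2},\ A_{t-2},\ \dots
$$

*Activity.* The buffer is occupied in slot $t$ exactly when this scan meets an arrival before a clear slot. Each pair $(A_s,S_{s-1})$ decides for an arrival with probability $\xi$, decides for a clear slot with probability $(1-\xi)q$, and otherwise decides nothing. The buffer is therefore occupied with probability $\xi/(\xi+(1-\xi)q)$. Multiplying by $p$ for the independent coin of slot $t$ gives $a(\mu)$.

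*Age.* The receiver holds the first arrival that the scan meets after its first clear slot. On average, that clear slot lies $1/q$ slots back. The arrival lies a further $1/\xi-1$ slots back, since it may belong to the clear slot itself. The mean age is therefore $1/q+1/\xi-1$.

By the ergodic theorem, both means are almost sure time averages. A link started in any state obeys the two descriptions once it has seen an arrival followed by a clear slot, so the initial state is irrelevant. ∎

### B. Proof of Lemma 2

By (2), success means $H_{0,t}>\nu+\sum_{i\ne0}\zeta_{i,t}H_{i,t}V_i^{-\alpha/2}$. Since $H_{0,t}$ is exponential and the summands are independent given $\Phi$,

$$
\mu_0=e^{-\nu}\prod_{i\ne0}\mathbb E\big[e^{-\zeta_{i,t}H_{i,t}V_i^{-\alpha/2}}\,\big|\,\Phi\big]=e^{-\nu}\prod_{i\ne0}\Big(1-a_i+\frac{a_i}{1+V_i^{-\alpha/2}}\Big).
$$

This is the product in (4). For $z=a/(1+v^{\alpha/2})$ with $0\le a\le1$,

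$$
0\le-\ln(1-z)\le\ln(1+v^{-\alpha/2}),\qquad \int_0^\infty\ln(1+v^{-\alpha/2})\,dv<\infty, \tag{8}
$$

because $\alpha>2$. By Campbell's formula, $-\ln\mu_0$ has finite mean, so $\mu_0>0$ almost surely. ∎

### C. Proof of Theorem 1

For any distribution $F$ on $[0,1]$, let $\mathcal TF$ be the distribution of the product $\mu_0$ in (4) when $a_i=a(\mu_i)$ and the marks $\mu_i$ are i.i.d. from $F$. By Lemmas 1 and 2, Assumption 2 says that $F=\mathcal TF$. Both claims follow once we show that the right side of (5) is $\mathcal TF(u)$.

Put $z=a(t)/(1+v^{\alpha/2})$. The binomial series gives

$$
1-(1-z)^{j\omega}=\sum_{k\ge1}(-1)^{k+1}\binom{j\omega}{k}z^k,\qquad \bigg|\binom{j\omega}{k}\bigg|=\frac{|\omega|}{k}\prod_{m=1}^{k-1}\Big(1+\frac{\omega^2}{m^2}\Big)^{1/2}\le\frac{|\omega|e^{\omega^2}}{k}.
$$

The absolute values of the terms thus sum to at most $-|\omega|e^{\omega^2}\ln(1-z)$, which is integrable by (8). We may therefore apply the generating functional to the points $(V_i,\mu_i)$, whose intensity is $\kappa\,dv\,F(dt)$, and integrate term by term:

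$$
\mathbb E\big[\mu_0^{j\omega}\big]=\exp\bigg(-j\omega\nu-\kappa\sum_{k\ge1}(-1)^{k+1}\binom{j\omega}{k}\int_0^\infty\!\!\int_0^1 z^k\,F(dt)\,dv\bigg).
$$

This is the exponential in (5).

Label the points so that $V_1<V_2<\cdots$. Given the marks and $V_2,V_3,\dots$, the point $V_1$ is uniform on $(0,V_2)$, and $\mu_0$ is strictly increasing in $V_1$. Hence $\mu_0$ has no atoms. Gil-Pelaez inversion with $Y=\ln\mu_0$ and $y=\ln u$ completes the proof. ∎

### D. Proof of Proposition 1

We first record two moments, which also appear in [10]. Let $m(F)=\int a(t)F(dt)$. Apply the generating functional with $h=-z$ and with $h=z/(1-z)$, and use $\kappa\int_0^\infty dv/(b+v^{\alpha/2})=Cb^{\delta-1}$. This gives

$$
\int t\,\mathcal TF(dt)=e^{-\nu-Cm(F)},\qquad \int\frac{\mathcal TF(dt)}{t}=\exp\Big(\nu+C\!\int a(t)\big(1-a(t)\big)^{\delta-1}F(dt)\Big). \tag{9}
$$

Let $a_*=a(e^{-\nu})$. Every solution $F$ of (5) is supported on $[0,e^{-\nu}]$ and has mean at least $e^{-\nu-C}$. As $\lambda\to0$, it therefore concentrates at $e^{-\nu}$, uniformly over solutions. Since $a\le p<1$, the last integrand in (9) is bounded and continuous. Hence

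$$
\int\frac{F(dt)}t=e^\nu\big(1+\lambda I_*+o(\lambda)\big),\qquad I_*=\frac C\lambda\,a_*(1-a_*)^{\delta-1},
$$

where $I_*$ does not depend on $\lambda$.

Now consider (7). The function $a$ is strictly decreasing because $\xi<1$. From $\mu_0\le e^{-\nu}$ we get $a(\mu_0)\ge a_*$, and hence $\mu_i\le e^{-\nu}(1-a_*g_{0i})$ for $i\neq 0$. It follows that

$$
a(\mu_i)\ge b_i:=a\big(e^{-\nu}(1-a_*g_{0i})\big)>a_*,\qquad \frac{e^{-\nu}}{\mu_0}\ge1+\sum_{i\ne0}\frac{b_ig_{i0}}{1-b_ig_{i0}} .
$$

Each summand depends only on the positions of links $0$ and $i$. By Campbell's formula, the sum has mean $\lambda I$ with $I$ independent of $\lambda$. Replacing every $b_i$ by $a_*$ would give $\lambda I_*$, so $I>I_*$. Thus

$$
\mathbb E^0[1/\mu_0]\ge e^\nu(1+\lambda I)>\int\frac{F(dt)}{t}
$$

for all small $\lambda$. Lemma 1 converts this into the claim. ∎

### E. Proof of Proposition 2

*1) Existence.* We use the usual monotone iteration for distributional equations (cf. [17]). Since $a$ is nonincreasing, $\mathcal T$ preserves stochastic order. Its iterates therefore decrease from the point mass at $1$ and increase from the point mass at $0$. Call the limits $F^+$ and $F^-$. Every solution lies between them.

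Realize the marks in all iterations as quantiles of one sequence of i.i.d. uniform variables. The marks then converge monotonically. By (8) and dominated convergence, the products (4) converge almost surely. Hence $\mathcal TF^\pm=F^\pm$.

*2) Uniqueness.* The function $a$ is Lipschitz with constant $L=p^2(1-\xi)/\xi$. Couple $\mu^\pm\sim F^\pm$ so that $\mu^-\le\mu^+$. By (9),

$$
0\le m(F^-)-m(F^+)\le L\,\mathbb E[\mu^+-\mu^-]\le LC\big(m(F^-)-m(F^+)\big).
$$

If $LC<1$, then $m(F^-)=m(F^+)$. By (9) again, $\mathbb E[\mu^+-\mu^-]=0$, so $F^+=F^-$.

*3) Two solutions.* For the stated parameters, $(1-a)^{\delta-1}\le2$. Also, $a$ is convex and $a(t)\le\xi/t$. Jensen's inequality and (9) give

$$
a\big(e^{-20\,m(F)}\big)\le m(\mathcal TF)\le\frac1{200}\,e^{1/2+40\,m(F)} .
$$

Since $e^{3/2}/200<1/40$, the condition $m\le1/40$ is preserved by $\mathcal T$, and it holds for the point mass at $1$. Since $a(e^{-10})>1/2$, the condition $m\ge1/2$ is preserved too, and it holds for the point mass at $0$. Hence $m(F^+)\le1/40$ and $m(F^-)\ge1/2$.

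By (9), the value of (6) at $F^+$ is at most $199+\frac43e^{3/2}<205$. By (9) and Jensen's inequality, its value at $F^-$ is at least $\frac43e^{10}>29{,}000$. ∎
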